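# A Short Proof of a Corrected Regret Bound for Distributed Aggregative Optimization with Users' Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the dynamic regret bound of Brumali, Carnevale, and Notarstefano (2024) for the distributed algorithm ANN-PAT, with corrections that we show to be necessary. The setting is that of smooth, strongly convex costs, bounded learning errors, doubly stochastic weights that contract disagreement, and a small convex combination parameter. We measure every error by the same discounted sum over time, so that the analysis reduces to a telescoping identity and one scalar small-gain inequality. We obtain the published bound whenever the minimizers are stationary along feasible directions, for instance when they are interior points. For general convex constraints the published bound is false, and the same proof gives it with one additional term. The discount factor is explicit and depends on the algorithm parameters, while the multiplicative constant does not.

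**Keywords:** Distributed Optimization, Online Optimization, Dynamic Regret, Small-Gain Analysis

## 1. Introduction

In aggregative optimization, the cost of each agent in a network depends on its own decision and on an average of contributions from all the agents. Li et al. (2021a) introduced this setup and solved it by combining gradient steps with two consensus-based trackers. Online and constrained versions are treated in Li et al. (2021b) and Carnevale et al. (2022). Brumali et al. (2024) extend the latter scheme to costs with an unknown part, which neural networks learn from users' feedback. Their main result bounds the dynamic regret of the resulting algorithm, ANN-PAT.

The analyses in Li et al. (2021a), Carnevale et al. (2022), and Brumali et al. (2024) follow a common route. They bound the increment of the decision variable, substitute this bound into the tracker recursions, and assemble a $3\times3$ comparison matrix. Stability of that matrix is obtained by eigenvalue perturbation. The regret proof of Brumali et al. (2024) then constructs a norm adapted to the matrix. A related static algorithm is studied in Brumali et al. (2025) through timescale separation and averaging.

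A different route, for static consensus optimization, is the small-gain analysis of Nedić et al. (2017), which compares error sequences in an exponentially weighted maximum norm. Exponential weighting is classical in input-output stability (Desoer and Vidyasagar, 1975). The view of a distributed algorithm as an optimizer in feedback with a consensus filter is developed in Van Scoy and Lessard (2022) and Carnevale et al. (2024).

This paper applies the small-gain idea to ANN-PAT, with a discounted *sum* in place of the weighted maximum. This sum telescopes, and it is exactly the convolution appearing in the regret bound. The proof has two estimates. The trackers make the gradient error at most a constant times the movement of the iterates. The optimizer makes this movement at most a small constant times the gradient error. Both hold up to terms given by the problem data, and substituting one into the other concludes the argument. The one-step inequalities are of the same type as in Li et al. (2021a) and Carnevale et al. (2022), and we derive them here. No comparison matrix, eigenvalue argument, adapted norm, or Lyapunov function is needed.

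The published statement cannot be proved exactly as printed. It needs an additional term when constraints are active, a discount factor (or constant) that depends on the algorithm parameters, and weights that contract disagreement. The last two requirements are implicit in the original proof. We prove the corrected statement under the original convexity, regularity, and learning assumptions, and justify each correction by a counterexample.

Section 2 sets up the problem, and Section 3 describes the algorithm and states the theorem. Section 4 contains the whole proof. The counterexamples are in Section 5.

**Notation:** We write $\mathrm{col}(\cdot)$ for stacking, $\|\cdot\|$ for the Euclidean and spectral norms, and $P_X$ for the projection onto $X$. The gradients with respect to the first and second argument are $\nabla_1$ and $\nabla_2$. The averaging projector is $J:=\frac1N 1_N1_N^\top\otimes I_{n_\sigma}$, and $y^\perp:=y-Jy$. For a sequence $a$, we set $\Delta a_t:=a_{t+1}-a_t$.

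## 2. Problem Formulation

At each time $t\ge0$, a network of $N$ agents faces the problem

$$
\min_{x\in X}\ F_t(x):=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\mathbb R^{n_\sigma},
$$

where $X=X_1\times\dots\times X_N\subseteq\mathbb R^n$. Each cost $f_{i,t}=V_{i,t}+U_{i,t}$ has a known part $V_{i,t}$ and an unknown, user-dependent part $U_{i,t}$. With $x_t^\star$ the minimizer, the dynamic regret of the decisions $x_t$ is

$$
R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big).
$$

The agents communicate over a graph with weight matrix $\mathcal W$, and we set $W:=\mathcal W\otimes I_{n_\sigma}$.

Let $\phi_t(x):=\mathrm{col}(\phi_{i,t}(x_i))_i$, and let $\nabla\phi_t(x)$ be the block diagonal matrix with blocks $\nabla\phi_{i,t}(x_i)$. Define

$$
G_{j,t}(x,s):=\mathrm{col}\big(\nabla_jf_{i,t}(x_i,s_i)\big)_i\quad(j=1,2),\qquad G_t(x,s):=G_{1,t}(x,s)+\nabla\phi_t(x)\,J\,G_{2,t}(x,s).
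$$

The chain rule gives

$$
\nabla F_t(x)=G_t\big(x,J\phi_t(x)\big). \tag{1}
$$

## 3. ANN-PAT: Algorithm Description and Convergence Properties

### 3.1. Algorithm description

Agent $i$ trains a neural network $\hat U_{i,t}$ on its user's feedback and differentiates it. Let $\hat G_{j,t}$ denote $G_{j,t}$ with $U_{i,t}$ replaced by $\hat U_{i,t}$, and abbreviate

$$
u_t:=\phi_t(x_t),\qquad v_t:=\hat G_{2,t}(x_t,s_t),\qquad d_t:=\hat G_{1,t}(x_t,s_t)+\nabla\phi_t(x_t)r_t .
$$

Given a stepsize $\alpha>0$ and a convex combination parameter $\delta\in(0,1)$, ANN-PAT is the iteration

$$
\begin{aligned}
\tilde x_t&=P_X[x_t-\alpha d_t],\qquad x_{t+1}=x_t+\delta(\tilde x_t-x_t), & x_0&\in X,\\
s_{t+1}&=Ws_t+\Delta u_t, & s_0&=u_0,\\
r_{t+1}&=Wr_t+\Delta v_t, & r_0&=v_0 .
\end{aligned}\tag{2}
$$

Brumali et al. (2024) initialize $r_{i,0}=\nabla_2V_{i,0}(x_{i,0},s_{i,0})$. This is $r_0=v_0$ with the convention $\hat U_{i,0}=0$, since no feedback has been processed at time $0$. Their analysis also relies on this consistency of $r_0$, through their identity (9).

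### 3.2. Convergence properties

The learning mechanism enters only through the first assumption, which we need only along the trajectory. At $t=0$ it simply names the initial errors.

**Assumption 1 (Neural Network)** *For $j=1,2$ and $t\ge0$, the number $b_{j,t}$ bounds $\|\nabla_j\hat U_{i,t}(x_{i,t},s_{i,t})-\nabla_jU_{i,t}(x_{i,t},s_{i,t})\|$ for every agent $i$.*

**Assumption 2 (Global Problem Convexity)** *Every $X_i$ is a nonempty closed convex set. Every $F_t$ is $\mu$-strongly convex on $\mathbb R^n$, where $\mu>0$.*

**Assumption 3 (Function Regularity)** *All $f_{i,t}$ and $\phi_{i,t}$ are differentiable. There are $L_1,L_2,L_3>0$ such that every $\nabla F_t$ and $G_t$ is $L_1$-Lipschitz, every $G_{2,t}$ is $L_2$-Lipschitz, and every $\phi_{i,t}$ is $L_3$-Lipschitz. The variations*

$$
\eta_t:=\sup_{x,s}\|G_{2,t+1}(x,s)-G_{2,t}(x,s)\|,\qquad \omega_t:=\sup_x\|\phi_{t+1}(x)-\phi_t(x)\|
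$$

*are finite.*

**Assumption 4 (Communication Graph)** *$\mathcal W$ is doubly stochastic and $\Lambda:=\|W-J\|<1$.*

The condition $\Lambda<1$ holds, for example, on a connected graph whose edges and self-loops have positive weights.

The initial errors, temporal variations, and learning errors are measured as in Brumali et al. (2024), by

$$
z_0:=\mathrm{col}\big(\|x_0-x_0^\star\|,\|s_0^\perp\|,\|r_0^\perp\|\big),\qquad \zeta_t:=\|x^\star_{t+1}-x_t^\star\|,\qquad m_t:=\|\nu_t+H_t\|,
$$

$$
\nu_t:=\mathrm{col}(\zeta_t,\ \eta_t+\omega_t,\ \eta_t+L_2\omega_t),\qquad H_t:=\mathrm{col}\big(\delta\alpha b_{1,t},\ 0,\ (1+\sqrt N)b_{2,t+1}+b_{2,t}\big).
$$

To account for active constraints, let $\gamma_t$ be the smallest nonnegative number such that

$$
\nabla F_t(x_t^\star)^\top(x-x_t^\star)\le\gamma_t\|x-x_t^\star\|\qquad\text{for all }x\in X .
$$

Clearly $\gamma_t\le\|\nabla F_t(x_t^\star)\|$, so $\gamma_t=0$ if $x_t^\star$ is an interior point of $X$. Given $\rho\in(0,1)$, set

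$$
q_t:=\sum_{k=0}^{t-1}\rho^km_{t-k-1},\qquad Q_T:=\sum_{t=1}^Tq_t^2,
$$

$$
U_T:=\sum_{t=1}^T\sum_{k=0}^{t-1}\rho^{t+1}m_{t-k-1},\qquad \Gamma_T:=\sum_{t=1}^T\gamma_t\big(\rho^t\|z_0\|+q_t\big).
$$

**Theorem 1** *Let Assumptions 1–4 hold, and define*

$$
\kappa:=\frac2{1-\Lambda},\qquad K:=\kappa L_3(L_1+L_2+3\kappa L_2L_3),\qquad \bar\delta:=\min\Big\{1-\Lambda,\ \frac{\mu}{10K}\Big\}.
$$

*There is $\lambda>0$, depending only on $N,\Lambda,\mu,L_1,L_2,L_3$, with the following property. For all $\alpha\in(0,1/L_1]$, $\delta\in(0,\bar\delta)$, and $T\ge1$, with $\rho:=1-\mu\alpha\delta/2$, the iterates (2) satisfy*

$$
R_T\le\frac{L_1\lambda^2}{2}\left(\frac{\|z_0\|^2}{1-\rho^2}+2\|z_0\|U_T+Q_T\right)+\lambda\Gamma_T . \tag{3}
$$

*In particular, the last term is absent if $\gamma_1=\dots=\gamma_T=0$.*

Without its last term, (3) is the inequality of (Brumali et al., 2024, Theorem 1), where $\rho$ is written $\tilde\rho$. The two statements differ in three respects.

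1. **Active constraints.** The original proof uses $F_t(x)-F_t(x_t^\star)\le\frac{L_1}2\|x-x_t^\star\|^2$. This holds on $X$ if and only if $\gamma_t=0$, since otherwise $F_t$ grows at least linearly along some feasible segment starting at $x_t^\star$. Thus $\Gamma_T$ vanishes whenever that step is valid. In general it cannot be dropped (Example 1).
2. **Order of the quantifiers.** The published statement fixes both $\lambda$ and $\rho$ before $\alpha$ and $\delta$, which is impossible (Example 2). Its proof chooses $\bar\delta$ after $\alpha$, and $\lambda,\rho$ after both parameters. Here only $\rho$ depends on them.
3. **Weights.** The published assumption asks only for a connected graph and doubly stochastic weights, which is not enough (Example 3). The original proof also uses contraction by a factor $\Lambda<1$.

## 4. Convergence Analysis

Fix $\alpha,\delta,T,\rho$ as in Theorem 1. For a sequence $a$ of vectors or scalars, define the discounted sum

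$$
[\![a]\!]:=\sum_{t=0}^{T-1}\rho^{T-1-t}\|a_t\|,\qquad\text{and let}\qquad B:=\rho^T\|z_0\|+[\![m]\!]=\rho^T\|z_0\|+q_T .
$$

Our aim is to show that $\|x_T-x_T^\star\|\le CB$. Throughout, $C$ denotes a constant that may change from line to line and depends only on $N,\Lambda,\mu,L_1,L_2,L_3$.

### Preparatory Lemmas

**Lemma 1** *If $\|a_{t+1}\|\le\theta\|a_t\|+c_t$ for all $t\ge0$, with $c_t\ge0$, then*

$$
\|a_T\|+(\rho-\theta)[\![a]\!]\le\rho^T\|a_0\|+[\![c]\!].
$$

**Proof** Write the hypothesis as $\big(\|a_{t+1}\|-\rho\|a_t\|\big)+(\rho-\theta)\|a_t\|\le c_t$. Multiply by $\rho^{T-1-t}$ and sum over $0\le t<T$. The first bracket telescopes to $\|a_T\|-\rho^T\|a_0\|$. ∎

The next lemma covers both trackers.

**Lemma 2** *Let $y_{t+1}=Wy_t+\Delta a_t$ with $y_0=a_0$, and put $A:=\rho^T\|y_0^\perp\|+[\![\Delta a]\!]$. Then*

$$
Jy_t=Ja_t\ \text{ for all }t,\qquad [\![y^\perp]\!]\le\kappa A,\qquad [\![\Delta y]\!]\le3\kappa A .
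$$

**Proof** Since $JW=WJ=J$, we have $Jy_t=Ja_t$ by induction, and

$$
y_{t+1}^\perp=(W-J)y_t^\perp+(I-J)\Delta a_t,\qquad \Delta y_t=(W-I)y_t^\perp+\Delta a_t .
$$

As $\mu\alpha\le1$ and $\delta<1-\Lambda$, we have $\rho-\Lambda\ge1/\kappa$. Lemma 1 with $\theta=\Lambda$, applied to the first identity, gives $[\![y^\perp]\!]\le\kappa A$. The second identity and $\|W-I\|\le2$ give $[\![\Delta y]\!]\le2\kappa A+A\le3\kappa A$. ∎

### Proof of Theorem 1

Let $e_t:=x_t-x_t^\star$ be the solution error and $\varepsilon_t:=d_t-\nabla F_t(x_t)$ the gradient error. By its definition, $m_t$ dominates each of $\zeta_t$, $\eta_t$, $\omega_t$, $\alpha\delta b_{1,t}$, $b_{2,t}$, and $b_{2,t+1}$.

**Step 1: the movement bounds the gradient error.** By Assumptions 1 and 3, the inputs of the two trackers satisfy

$$
\|\Delta u_t\|\le L_3\|\Delta x_t\|+\omega_t,\qquad
\|\Delta v_t\|\le L_2\big(\|\Delta x_t\|+\|\Delta s_t\|\big)+\eta_t+\sqrt N(b_{2,t}+b_{2,t+1}).
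$$

Applying Lemma 2 first to $s$ and then to $r$, we get

$$
\begin{aligned}
[\![s^\perp]\!]&\le\kappa L_3[\![\Delta x]\!]+CB,\qquad [\![\Delta s]\!]\le3\kappa L_3[\![\Delta x]\!]+CB,\\
[\![r^\perp]\!]&\le\kappa L_2(1+3\kappa L_3)[\![\Delta x]\!]+CB .
\end{aligned}
$$

Lemma 2 also gives $Js_t=Ju_t$ and $Jr_t=Jv_t$. Hence $\nabla F_t(x_t)=G_t(x_t,Js_t)$ by (1), and $r_t=r_t^\perp+Jv_t$. Evaluating $G_{j,t}$ and $\hat G_{j,t}$ at $(x_t,s_t)$, we obtain

$$
\varepsilon_t=\big(G_t(x_t,s_t)-G_t(x_t,Js_t)\big)+\big(\hat G_{1,t}-G_{1,t}\big)+\nabla\phi_t(x_t)\big(r_t^\perp+J(\hat G_{2,t}-G_{2,t})\big).
$$

Since $\|\nabla\phi_t(x_t)\|\le L_3$, it follows that $\|\varepsilon_t\|\le L_1\|s_t^\perp\|+L_3\|r_t^\perp\|+\sqrt N(b_{1,t}+L_3b_{2,t})$. Take discounted sums, using $[\![b_1]\!]\le B/(\alpha\delta)$ and $B\le B/(L_1\alpha\delta)$:

$$
[\![\varepsilon]\!]\le K[\![\Delta x]\!]+\frac{CB}{\alpha\delta}. \tag{4}
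$$

**Step 2: the gradient error bounds the movement.** We use the standard fact that $x\mapsto x-\alpha\nabla F_t(x)$ is $(1-\mu\alpha)$-Lipschitz. (If $F_t$ is $C^2$, the Jacobian is symmetric with spectrum in $[0,1-\mu\alpha]$. The general case follows by mollification, which preserves $\mu$ and $L_1$.) Since $P_X$ is nonexpansive and $x_t^\star=P_X[x_t^\star-\alpha\nabla F_t(x_t^\star)]$,

$$
\|\tilde x_t-x_t^\star\|\le(1-\mu\alpha)\|e_t\|+\alpha\|\varepsilon_t\|.
$$

The update of $x_t$ and the triangle inequality then give

$$
\|e_{t+1}\|\le(1-\mu\alpha\delta)\|e_t\|+\alpha\delta\|\varepsilon_t\|+\zeta_t,\qquad \|\Delta x_t\|\le\delta\big(2\|e_t\|+\alpha\|\varepsilon_t\|\big).
$$

Lemma 1 turns the first inequality into

$$
\|e_T\|+\frac{\mu\alpha\delta}2[\![e]\!]\le\alpha\delta[\![\varepsilon]\!]+B. \tag{5}
$$

Summing the second, and using (5) and $\alpha\le1/\mu$, we find

$$
[\![\Delta x]\!]\le\delta\big(2[\![e]\!]+\alpha[\![\varepsilon]\!]\big)\le\frac{5\delta}\mu\Big([\![\varepsilon]\!]+\frac B{\alpha\delta}\Big). \tag{6}
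$$

**Step 3: conclusion.** Substitute (6) into (4). Since $5K\delta/\mu\le\frac12$,

$$
[\![\varepsilon]\!]\le\tfrac12[\![\varepsilon]\!]+\frac{CB}{\alpha\delta}.
$$

All sums are finite, so $\alpha\delta[\![\varepsilon]\!]\le CB$, and (5) yields $\|e_T\|\le CB$. As $T$ was arbitrary, there is a constant $C_0$, of the same kind as $C$, such that

$$
\|e_t\|\le C_0\big(\rho^t\|z_0\|+q_t\big)\qquad\text{for all }t\ge1 .
$$

Set $\lambda:=\sqrt2\,C_0$. The iterates stay in $X$ by convexity. Smoothness of $F_t$ and $(a+b)^2\le2a^2+2b^2$ therefore give

$$
F_t(x_t)-F_t(x_t^\star)\le\frac{L_1}2\|e_t\|^2+\gamma_t\|e_t\|\le\frac{L_1\lambda^2}2\big(\rho^{2t}\|z_0\|^2+q_t^2\big)+\lambda\gamma_t\big(\rho^t\|z_0\|+q_t\big).
$$

Summing over $t=1,\dots,T$ proves (3), even without the nonnegative term $2\|z_0\|U_T$. ∎

## 5. Counterexamples

The following examples satisfy the hypotheses printed in Brumali et al. (2024). In all of them $U_{i,t}=\hat U_{i,t}=0$ and $b_{1,t}=b_{2,t}=2^{-t}$, while $\eta_t=\omega_t=0$. Hence $m_t=\zeta_t+O(2^{-t})$. The parameters $\alpha\in(0,1/L_1)$ and $\delta\in(0,1)$ are arbitrary.

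If $\sum_tm_t^2<\infty$, then the published bound stays bounded in $T$ for every $\lambda>0$ and $\rho\in(0,1)$. Indeed, $Q_T\le(1-\rho)^{-2}\sum_tm_t^2$ by the Cauchy–Schwarz inequality, and $U_T\le(\sup_tm_t)\sum_tt\rho^{t+1}$.

**Example 1 (The term $\Gamma_T$ cannot be dropped)** Take $N=1$, $\phi_t=0$, $X=[0,1]$, and $F_t(x)=\frac12(x-c_t)^2$, so that $\mu=L_1=1$. Let $c_t=1/(t+1)$ for even $t$ and $c_t=-1$ for odd $t$. Then $x_t^\star=\max\{c_t,0\}$ and $\zeta_t\le1/(t+1)$, so the published bound stays bounded.

For even $t$, however, $\tilde x_t\ge\alpha c_t$, and therefore $x_{t+1}\ge\alpha\delta/(t+1)$. The regret incurred at the odd time $t+1$ is $\frac12(x_{t+1}+1)^2-\frac12\ge x_{t+1}$. Thus

$$
R_T\ge\tfrac12\alpha\delta\log T .
$$

The published inequality fails even if its constants may depend on the instance and on $\alpha,\delta$. Here $\gamma_t\le1$ and $\Gamma_T=O(\log T)$, so (3) has the correct order in $T$.

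**Example 2 ($\lambda$ and $\rho$ cannot both be uniform)** Take $N=1$, $\phi_t=0$, $X=\mathbb R$, $F_t(x)=\frac12(x-t)^2$, and $x_0=0$. Then $L_1=1$, $z_0=0$, and $\gamma_t=0$. The error obeys $e_{t+1}=(1-\alpha\delta)e_t-1$, so $R_T/T\to1/(2\alpha^2\delta^2)$. On the other hand, $m_t\to1$ and $Q_T/T\to(1-\rho)^{-2}$. Any bound of the form (3) therefore requires

$$
1-\rho\le\lambda\alpha\delta .
$$

No fixed pair $\lambda>0$, $\rho<1$ satisfies this as $\alpha\delta\to0$. For fixed $\lambda$, the order of $1-\rho$ in Theorem 1 is the best possible.

**Example 3 (Connectivity is not enough)** Take $N=2$, $X=\mathbb R^2$, $\phi_{i,t}(x_i)=x_i$, and $f_{i,t}(x_i,s_i)=\frac12(x_i^2+x_is_i)$. Let $\mathcal W$ exchange the two agents. Then $F_t(x)=\frac12\|x\|^2+\sigma_t(x)^2$ and $x_t^\star=0$, so the published bound stays bounded.

In (2) we have $r_t=s_t/2$ and $d_t=x_t+s_t$. Starting from $x_0=(1,-1)$, the iterates are $x_t=a_t(1,-1)$ and $s_t=p_t(1,-1)$, where, with $h:=\alpha\delta$,

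$$
a_{t+1}=(1-h)a_t-hp_t,\qquad p_{t+1}=-ha_t-(1+h)p_t,\qquad a_0=p_0=1 .
$$

The characteristic roots are $-h\pm\sqrt{1+h^2}$. The ratio $a_1/a_0=1-2h$ differs from the positive root, so $a_t$ has a nonzero component along the root smaller than $-1$. Hence $R_T\ge a_T^2\to\infty$.

## 6. Conclusions

Under Assumptions 1–4, the regret bound for ANN-PAT follows from one telescoping identity, one tracker estimate used twice, and one scalar inequality. The argument gives explicit values for the threshold $\bar\delta$ and the discount factor $\rho$. It yields the published inequality when the minimizers are stationary along feasible directions, and a corrected inequality for arbitrary closed convex local constraints.
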